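# NECESSARY AND SUFFICIENT CONDITIONS FOR GLOBAL SOLUTIONS OF THE UNBALANCED PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\|AQ-B\|_F^2$ over real or complex $n\times k$ matrices with orthonormal columns. For every $k$, global optimality is characterized by a family of Lagrange multipliers, one for each flag of subspaces in dimension $k$. In two cases a single explicit test on the multiplier of $Q$ is necessary and sufficient: the complex problem with $k=2$, and the real or complex problem with any $k$ and $\operatorname{rank}(A)\le n-k+1$. For $k=2$, the complex minimum is three times the maximum, over two real parameters, of the second smallest eigenvalue of a Hermitian matrix of order $2n+2$. For the real two-column problem, this formula and the necessity of the test can fail, but only if that eigenvalue is double at the maximum. A formula with one additional, topological term holds for all real two-column data.

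*Mathematics subject classification:* 65F99, 15A18, 90C26, 90C46.

*Key words:* Procrustes problem, Stiefel manifold, Necessary and sufficient condition, Eigenvalue optimization.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb F^{n\times n}$ and $B\in\mathbb F^{n\times k}$ with $n\ge k$. The Procrustes problem is

$$f_{\mathbb F}=\min\{f(Q):\ Q\in\mathbb F^{n\times k},\ Q^*Q=I\},\qquad f(Q)=\|AQ-B\|_F^2. \tag{1.1}$$

For $k=n$ it is solved by one singular value decomposition [13]. Our interest is in the unbalanced case $k<n$.

Write $M=A^*A$ and $C=A^*B$. Every local solution is *stationary*, that is,

$$MQ+Q\Lambda=C \tag{1.2}$$

for a Hermitian multiplier $\Lambda$. For a stationary $Q$ and any orthonormal $\hat Q$,

$$f(\hat Q)=f(Q)+h(\hat Q-Q),\qquad h(\Delta)=\|A\Delta\|_F^2+\operatorname{tr}(\Delta\Lambda\Delta^*). \tag{1.3}$$

Zhang, Qiu and Du [17], continuing work of Eldén and Park [7], drew two conclusions from this identity. Their proofs are written for real matrices and carry over to complex ones. First, $Q$ is a global solution if $h(\Delta)\ge0$ for all $\Delta$, which means

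$$\sigma_{\min}^2(A)+\lambda_{\min}(\Lambda)\ge0. \tag{1.4}$$

Second, a local solution has $h(\Delta)\ge0$ whenever $Q^*\Delta+\Delta^*Q=0$. For $k=1$, condition (1.4) is also necessary for a global solution. For $k>1$, they left open the problem of finding a condition that is both necessary and sufficient, and they singled out rank deficient $A$ as a further difficulty.

Later work has narrowed the gap. Conditions based on a nonlinear eigenvalue problem are given in [16]. Condition (1.4) is necessary when $\sigma_{\min}(A)$ has multiplicity at least $k$ [6]; see also [2]. A semidefinite relaxation is exact when the linear term dominates [15], and a topological criterion for hidden convexity is studied in [5]. Homogeneous quadratic objectives on real $3\times2$ orthonormal matrices have an exact semidefinite formulation [18]. For fixed $k$, general algebraic algorithms run in polynomial time [8], but they give no condition resembling (1.4). When $k$ is allowed to grow, the real problem is NP-hard [14].

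The purpose of this paper is to give conditions that are both necessary and sufficient. For arbitrary $k$, we show that the duality gap disappears when the multiplier may depend on a flag in $\mathbb F^k$. This characterization is exact, but it is not an efficient test. Our main results concern an explicit test that lies between the two conditions of [17]:

$$h(\Delta)\ge0\quad\text{whenever}\quad Q^*\Delta+\Delta^*Q\ \text{ commutes with }\ \Lambda. \tag{1.5}$$

It asks that one quadratic form be nonnegative on one subspace. We prove that (1.2) and (1.5) characterize the global solutions of every complex two-column problem, and of every real or complex problem with $\operatorname{rank}(A)\le n-k+1$. The two-column result comes from an eigenvalue formula for $f_{\mathbb C}$. For real two-column problems the test is always sufficient, and it is necessary exactly when $f_{\mathbb R}=f_{\mathbb C}$. We also give a formula for $f_{\mathbb R}$ that holds whether or not the two values agree. No claim is made about (1.5) when $k\ge3$ and $\operatorname{rank}(A)>n-k+1$.

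Section 2 treats an arbitrary number of columns. Sections 3 and 4 treat the complex and the real two-column problems. Section 5 treats rank deficient problems.

**Notations.** The eigenvalues of $M$ are $\mu_1\le\dots\le\mu_n$, and $V=[v_1,\dots,v_n]$ is a fixed unitary matrix of corresponding eigenvectors. For real data, $V$ is real. Over $\mathbb R$, "unitary" and "Hermitian" mean orthogonal and symmetric. A bar denotes entrywise conjugation, $X^+$ the pseudoinverse, and $\|\cdot\|$ the Euclidean or spectral norm. We write $X\succeq0$ if $X$ is positive semidefinite.

## 2. Conditions for Procrustes Problems with Any Number of Columns

The Lagrange function of (1.1) is

$$L(X,\Lambda)=\|AX-B\|_F^2+\operatorname{tr}\big(\Lambda(X^*X-I)\big).$$

Condition (1.4) says that a stationary $Q$ minimizes $L(\cdot,\Lambda)$ over all matrices $X$. We minimize over smaller spaces. For a unitary $U\in\mathbb F^{k\times k}$, let

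$$\mathcal T(U)=\{X\in\mathbb F^{n\times k}:\ (V^*XU)_{ij}=0\ \text{ for } j>i\}.$$

This space depends only on the flag spanned by the leading columns of $U$. By LQ factorization, every $X$ belongs to some $\mathcal T(U)$. The following lemma shows that the orthonormality constraint can be relaxed inside $\mathcal T(U)$ without going below $f_{\mathbb F}$.

**Lemma 2.1.** *If $X_0,\dots,X_p\in\mathcal T(U)$ and $\sum_{l=0}^pX_l^*X_l=I$, then*

$$f_{\mathbb F}\le\|AX_0-B\|_F^2+\sum_{l=1}^p\|AX_l\|_F^2. \tag{2.1}$$

*Proof.* Replacing $A,B,X_l$ by $AV,BU,V^*X_lU$, we may assume $V=I$ and $U=I$. Let $X^{(j)}$ denote the first $j$ rows of $X$, and let $M_j=\operatorname{diag}(\mu_1,\dots,\mu_j)$. Put

$$g_j(T)=\operatorname{tr}(T^*M_jT)-2\operatorname{Re}\operatorname{tr}(T^*C^{(j)}),\qquad T\in\mathbb F^{j\times k},$$

$$S_j=\sum_{l\ge0}X_l^{(j)*}X_l^{(j)},\qquad \eta_j=g_j(X_0^{(j)})+\sum_{l\ge1}\operatorname{tr}(X_l^{(j)*}M_jX_l^{(j)}).$$

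The triangular structure gives $\operatorname{rank}(S_j)\le j$. We construct $T_j\in\mathbb F^{j\times k}$ with

$$T_j^*T_j=S_j,\qquad g_j(T_j)\le\eta_j,$$

starting from the empty matrix $T_0$.

Let $T$ be $T_{j-1}$ with the $j$th row of $X_0$ appended. Then $S_j-T^*T\succeq0$ is the contribution of the $j$th rows of $X_1,\dots,X_p$, so

$$g_j(T)+\mu_j\operatorname{tr}(S_j-T^*T)\le\eta_j. \tag{2.2}$$

Write $S_j=R^*R$ with $R\in\mathbb F^{j\times k}$. Then $T=ZR$ for a square matrix $Z$ with $\|Z\|\le1$. Such a $Z$ is a convex combination of unitary matrices. The left side of (2.2) is concave in $T$, because $\mu_jI-M_j\succeq0$. Hence (2.2) also holds for $T_j=Z'R$ with some unitary $Z'$, and this $T_j$ has both required properties.

Finally, $T_n$ is orthonormal and $f(T_n)\le\eta_n+\|B\|_F^2$. This is (2.1). $\square$

The concavity argument, for the single step $j=k$, appears in [6, Theorem 2]. The triangular structure allows it to be used at every step.

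**Theorem 2.1.** *An orthonormal matrix $Q$ is a global solution of (1.1) if and only if for every unitary $U\in\mathbb F^{k\times k}$ there is a Hermitian $\Lambda_U$ such that*

$$L(X,\Lambda_U)\ge f(Q)\quad\text{for all }X\in\mathcal T(U). \tag{2.3}$$

*Consequently,*

$$f_{\mathbb F}=\min_U\ \sup_\Lambda\ \inf_{X\in\mathcal T(U)}L(X,\Lambda).$$

*Proof.* Every orthonormal $\hat Q$ lies in some $\mathcal T(U)$, and $L(\hat Q,\Lambda)=f(\hat Q)$ for all $\Lambda$. This proves sufficiency.

For necessity, fix $U$. For $S\succeq0$, let $\phi(S)$ be the infimum of the right side of (2.1) over all finite families in $\mathcal T(U)$ with $\sum X_l^*X_l=S$. Such families exist, since $v_ns^*\in\mathcal T(U)$ for every $s\in\mathbb F^k$. Thus $\phi$ is finite and nonnegative.

The function $\phi$ is convex. Indeed, given families $(X_l)$ and $(Y_l)$ and $0<t<1$, form the family with leading member $tX_0+(1-t)Y_0$ and further members

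$$\sqrt{t(1-t)}\,(X_0-Y_0),\qquad \sqrt t\,X_l,\qquad \sqrt{1-t}\,Y_l\qquad(l\ge1).$$

Its matrix $S$ and its objective value are the corresponding convex combinations.

Hence $\phi$ has a subgradient $-\Lambda_U$ at the interior point $I$. For $X\in\mathcal T(U)$, Lemma 2.1 gives

$$L(X,\Lambda_U)\ge\phi(X^*X)+\operatorname{tr}\big(\Lambda_U(X^*X-I)\big)\ge\phi(I)\ge f_{\mathbb F}.$$

This proves necessity. It also shows that the supremum in the formula is at least $f_{\mathbb F}$ for every $U$. Equality holds when $\mathcal T(U)$ contains a global solution. $\square$

**Remark.** Condition (1.4) is the case in which one multiplier serves for all flags. For $k=1$ there is only one flag, which explains why (1.4) is then necessary.

## 3. Conditions for Complex Two-Column Procrustes Problems

Let $k=2$. A flag is now determined by one vector $u$, and this vector can be made part of an eigenvalue problem. For $u\in\mathbb C^2$ put

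$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \tilde u=J\bar u,\qquad W(u)=[u,\tilde u]=\begin{bmatrix}u_1&-\bar u_2\\u_2&\bar u_1\end{bmatrix}.$$

Then $W(u)^*W(u)=\|u\|^2I$. For real $a,b$, define the Hermitian matrix

$$K(a,b)=\begin{bmatrix}M+aI&0&-C\\0&\bar M+bI&-\bar CJ\\-C^*&-J^TC^T&(\|B\|_F^2-a-b)I_2\end{bmatrix},$$

and denote its eigenvalues by $\theta_1(a,b)\le\theta_2(a,b)\le\cdots$. We write vectors in $\mathbb C^{2n+2}$ as $z=(x,\bar y,u)$ and put $X=[x,y]$. Expanding the product gives

$$z^*K(a,b)z=\|AX-BW(u)\|_F^2+a(\|x\|^2-\|u\|^2)+b(\|y\|^2-\|u\|^2). \tag{3.1}$$

**Lemma 3.1.** *For an orthonormal $Q\in\mathbb C^{n\times2}$, the Rayleigh quotient of $K(a,b)$ equals $f(Q)/3$ on the two-dimensional subspace*

$$\mathcal Z_Q=\{(Qu,\ \bar QJu,\ u):u\in\mathbb C^2\}.$$

*In particular, $3\theta_2(a,b)\le f_{\mathbb C}$ for all $a,b$.*

*Proof.* On $\mathcal Z_Q$ we have $X=QW(u)$. Hence $\|z\|^2=3\|u\|^2$, and (3.1) equals $f(Q)\|u\|^2$. The inequality follows from the Courant–Fischer theorem. $\square$

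We show that this bound is attained. Two classical facts are needed.

- If $\theta$ is an eigenvalue of a Hermitian matrix $K$ with eigenspace $\mathcal E$, and $P$ is Hermitian, then the eigenvalues of $K+\varepsilon P$ near $\theta$ are $\theta+\varepsilon\pi_j+o(\varepsilon)$. Here the $\pi_j$ are the eigenvalues of the compression of $P$ to $\mathcal E$ [9].
- The joint range of two Hermitian forms on a complex unit sphere is convex (Toeplitz–Hausdorff). The same holds for two quadratic forms on the unit sphere of a real space of dimension at least three [4].

**Theorem 3.1.** *For all $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times2}$,*

$$f_{\mathbb C}=3\max_{a,b\in\mathbb R}\theta_2(a,b). \tag{3.2}$$

*Moreover, every local maximizer of $\theta_2$ is a global maximizer.*

*Proof.* Each diagonal block of $K$ has order at least two, so

$$\theta_2(a,b)\le\|K(0,0)\|+\min\{a,b,-a-b\}.$$

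Hence the maximum exists. Let $(a,b)$ be any local maximizer, let $\theta=\theta_2(a,b)$, and let $\mathcal E$ be the eigenspace of $\theta$. By Lemma 3.1, it suffices to find an orthonormal $Q$ with $f(Q)=3\theta$.

Put $\alpha=a-\theta$ and $\beta=b-\theta$. The derivative of (3.1) in a direction $(s,t)$ is the form

$$p_{s,t}(z)=s(\|x\|^2-\|u\|^2)+t(\|y\|^2-\|u\|^2).$$

The directional derivatives of $\theta_2$ are nonpositive. So, for every $(s,t)$, the form $p_{s,t}$ has at least one nonpositive eigenvalue on $\mathcal E$. If $\theta_1(a,b)=\theta$, it has at least two.

*Case 1: $a\ne b$.* The joint range of $p_{1,0}$ and $p_{0,1}$ on the unit sphere of $\mathcal E$ is compact and convex. No line separates it strictly from the origin, so it contains the origin. Thus some $z\in\mathcal E$ has $\|x\|=\|y\|=\|u\|=1$. The equation $Kz=\theta z$ reads

$$(M+\alpha I)x=Cu,\qquad(M+\beta I)y=C\tilde u,\qquad C^*x+J^TC^T\bar y=cu \tag{3.3}$$

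with a real number $c$. Multiply the last equation by $\tilde u^*$. Since $\tilde u^*u=0$ and $\tilde u^*J^T=-u^T$, we obtain $(C\tilde u)^*x=y^*Cu$. By the first two equations,

$$y^*(M+\beta I)x=y^*(M+\alpha I)x.$$

Hence $y^*x=0$. Therefore $Q=XW(u)^*$ is orthonormal, and (3.1) gives $f(Q)=3\theta$.

*Case 2: $a=b$.* Replacing $(X,W(u))$ by $(XJ,W(u)J)$ sends $z$ to $(y,-\bar x,\tilde u)$. This vector is orthogonal to $z$, has the same norm, and gives the same value in (3.1). So the smallest eigenvalue of $K$ is multiple. Thus $\theta_1=\theta$ and $K-\theta I\succeq0$.

It follows that $N=M+\alpha I\succeq0$ and $C=NY$, where $Y=N^+C$. Substitute $X=YW(u)+Z$ with $Z=[z_1,z_2]$. The variables $(z_1,\bar z_2,u)$ are linear coordinates for $z$, and

$$z^*(K-\theta I)z=\operatorname{tr}(Z^*NZ)+c'\|u\|^2$$

with a constant $c'\ge0$. If $c'>0$, then $u=0$ on $\mathcal E$ and $p_{1,1}$ is positive definite there, which is impossible. Hence $c'=0$, and $\mathcal E$ is given by $NZ=0$.

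Let $m$ be the nullity of $N$, and let $D=I-Y^*Y$ have eigenvalues $\delta_1,\delta_2$. On $\mathcal E$ we have $Y^*Z=0$, so

$$p_{s,t}(z)=s\|z_1\|^2+t\|z_2\|^2-s\,u^*Du-t\,\tilde u^*D\tilde u.$$

Since $u^*Du+\tilde u^*D\tilde u=\|u\|^2\operatorname{tr}D$, this form is congruent to a diagonal form with entries

$$s\ \ (m\text{ times}),\qquad t\ \ (m\text{ times}),\qquad-(s\delta_1+t\delta_2),\qquad-(s\delta_2+t\delta_1).$$

At least two of these are nonpositive for every $(s,t)$. Taking arbitrary $s,t>0$ gives $D\succeq0$. If $m=0$, taking $s=t=-1$ then gives $D=0$. If $m=1$, taking $s=-1$ and a small $t>0$ shows that $D$ is singular. In all cases $\operatorname{rank}(D)\le m$.

So there is a $Z$ with $NZ=0$ and $Z^*Z=D$. The matrix $Q=Y+Z=[q_1,q_2]$ is orthonormal and $(q_1,\bar q_2,e_1)\in\mathcal E$. By (3.1), $f(Q)=3\theta$. $\square$

**Remark.** If $\theta_2$ is simple at the maximizer, its eigenvector, scaled so that $\|u\|=1$, gives the solution $Q=[x,y]W(u)^*$. The one-column analogue of (3.2) uses the smallest eigenvalue of a bordered matrix [12]. The use of a second eigenvalue, with orthogonality following from the eigenvector equations, is modeled on the formulas for the real stability radius and the real perturbation values [3, 11].

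We now turn the formula into a test for a given matrix.

**Theorem 3.2.** *Let $k=2$ and $\mathbb F=\mathbb C$. An orthonormal matrix $Q$ is a global solution of (1.1) if and only if it satisfies (1.2) and (1.5).*

*Suppose that $Q=[q_1,q_2]$ is stationary with $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ and $\lambda_1\ge\lambda_2$. This form of $\Lambda$ can be arranged by multiplying $B$ and $Q$ on the right by a unitary matrix. Then (1.5) holds if and only if either $\mu_1+\lambda_2\ge0$, or*

$$\mu_1+\lambda_1\ge0,\qquad\mu_1+\lambda_2<0\le\mu_2+\lambda_2,$$

*the vectors $q_2$ and $q_1$ lie in the ranges of $M+\lambda_1I$ and $M+\lambda_2I$ respectively, and*

$$q_2^*(M+\lambda_1I)^+q_2+q_1^*(M+\lambda_2I)^+q_1\le0. \tag{3.4}$$

*Proof.* Let $U=W(w)$ with $\|w\|=1$. Replacing $(B,Q,\Lambda)$ by $(BU,QU,U^*\Lambda U)$ preserves optimality, (1.2) and (1.5). It also preserves the eigenvalues of $K(a,b)$, by (3.1) and the identity $UW(u)=W(Uu)$. Any Hermitian $\Lambda$ can be diagonalized in this way.

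Put $\rho=f(Q)/3$. We first prove that for a stationary $Q$ with $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$, in either order,

$$\text{(1.5) holds}\quad\Longleftrightarrow\quad\theta_2(\lambda_1+\rho,\lambda_2+\rho)\ge\rho. \tag{3.5}$$

Let $K=K(\lambda_1+\rho,\lambda_2+\rho)$ and $W=W(u)$. Substitute $X=QW+\Delta$ with $\Delta=[d_1,d_2]$ in (3.1). Using $A^*(AQ-B)=-Q\Lambda$, we get

$$\begin{aligned}z^*(K-\rho I)z&=h(\Delta)+2\operatorname{Re}\operatorname{tr}\big(\Delta^*Q(W\Lambda-\Lambda W)\big)\\&=h(\Delta)+2(\lambda_1-\lambda_2)\operatorname{Re}\big(\bar u_2(q_2^*d_1+d_2^*q_1)\big).\end{aligned}$$

Set

$$G=\operatorname{diag}(M+\lambda_1I,\ \bar M+\lambda_2I),\qquad g=(q_2,\bar q_1),\qquad d=(d_1,\bar d_2).$$

Then $h(\Delta)=d^*Gd$, and $g^*d=q_2^*d_1+d_2^*q_1$ is the $(2,1)$ entry of $Q^*\Delta+\Delta^*Q$. The variables $(d,u)$ are linear coordinates for $z$. The right side of (3.5) says that $K-\rho I$ has at most one negative eigenvalue.

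If $\lambda_1=\lambda_2$, the number of negative eigenvalues is that of $G$, which is even. Both sides of (3.5) then mean $G\succeq0$. If $\lambda_1\ne\lambda_2$, the number is that of

$$\begin{bmatrix}G&g\\g^*&0\end{bmatrix}. \tag{3.6}$$

Eliminating the last coordinate together with the direction $g$ shows that this number is one more than the number of negative eigenvalues of $G$ on $g^\perp$. Condition (1.5) says precisely that $G$ is positive semidefinite on $g^\perp$. This proves (3.5).

Sufficiency now follows from (3.5) and Lemma 3.1.

For necessity, let $Q$ be a global solution, and let $(a,b)$ maximize $\theta_2$. By Theorem 3.1, $\theta_2(a,b)=\rho$. Choose $z\in\mathcal Z_Q$ with $\|u\|=1$, orthogonal to an eigenvector for $\theta_1(a,b)$. Its Rayleigh quotient is $\theta_2(a,b)$, so

$$K(a,b)z=\rho z. \tag{3.7}$$

The first two equations of (3.3) show that $QW(u)$ is stationary for the target $BW(u)$, with multiplier $\operatorname{diag}(a-\rho,b-\rho)$. Now (3.5) gives (1.5).

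It remains to derive the explicit form. For $\lambda_1=\lambda_2$ this has been done above, so let $\lambda_1>\lambda_2$. If $g$ is in the range of $G$ and $g^*G^+g\le0$, then (3.6) has as many negative eigenvalues as $G$, by taking a Schur complement. In all other cases it has one more. Thus (1.5) holds if and only if either $G\succeq0$, or $G$ has exactly one negative eigenvalue, $g$ is in its range, and $g^*G^+g\le0$. These are the two stated alternatives. $\square$

**Remark.** The proof shows that the multipliers of all global solutions have the same eigenvalues. The theorems do not come from exactness of the usual semidefinite relaxation, which replaces $QQ^*$ by a matrix $Z$ with $QQ^*\preceq Z\preceq I$ and $\operatorname{tr}Z=k$. As noted in [14], that relaxation can have value zero when the minimum is positive. For $A=\operatorname{diag}(1,1,0)$ and $B=\frac34[e_1,e_2]$, it has value zero at $Q=B$, $Z=\operatorname{diag}(\frac9{16},\frac9{16},\frac78)$, whereas $f_{\mathbb R}=f_{\mathbb C}=\frac1{16}$.

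## 4. Conditions for Real Two-Column Procrustes Problems

In this section $k=2$ and $A,B$ are real, so $K(a,b)$ is real symmetric. Clearly $f_{\mathbb R}\ge f_{\mathbb C}$.

**Theorem 4.1.** *A real orthonormal $n\times2$ matrix $Q$ satisfies (1.2) and (1.5), with real $\Delta$, if and only if $f(Q)=f_{\mathbb C}$. Thus these conditions are always sufficient for a real global solution, and they are necessary exactly when $f_{\mathbb R}=f_{\mathbb C}$. This equality holds unless*

$$\theta_1<\theta_2=\theta_3<\theta_4 \tag{4.1}$$

*at every maximizer of $\theta_2$.*

*Proof.* For a real stationary $Q$, the multiplier is diagonalized by a real rotation, and $G$ and $g$ are real. Hence (1.5) holds for real $\Delta$ if and only if it holds for complex $\Delta$. The first assertion follows from Theorem 3.2.

Now take a maximizer at which (4.1) fails, and repeat the proof of Theorem 3.1 over $\mathbb R$. Case 2 is unchanged. In Case 1 we need a real nonzero $z\in\mathcal E$ with $p_{1,0}(z)=p_{0,1}(z)=0$. If $\dim\mathcal E\ne2$, the real joint range is convex and the same argument applies. If $\dim\mathcal E=2$, then $\theta_1=\theta_2$. So every $p_{s,t}$ is negative semidefinite on $\mathcal E$, and all these forms vanish there. $\square$

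The exception does occur.

**Example 4.1.** Let $A=\operatorname{diag}(1,\sqrt6,3)$ and $B=AY$, where

$$Y=\frac1{\sqrt{75}}\begin{bmatrix}9&5\\\sqrt{14}&0\\\sqrt{15}&\sqrt{15}\end{bmatrix}.$$

Put $\hat Y=(M-3I)^{-1}C=\operatorname{diag}(-\frac12,2,\frac32)Y$. Then

$$Y^T\hat Y=\tfrac2{15}I,\qquad Y^TY-I=\tfrac1{15}\begin{bmatrix}7&12\\12&-7\end{bmatrix},\qquad\hat Y^T\hat Y-I=\tfrac1{15}\begin{bmatrix}7&9\\9&-7\end{bmatrix}.$$

Let $\rho=13/15$. The leading block $\operatorname{diag}(M,M-3I)$ of $K(\rho,\rho-3)-\rho I$ is nonsingular and has one negative eigenvalue. Its Schur complement is $3J^T(I-Y^T\hat Y)J-3\rho I=0$. So (4.1) holds with $\theta_2=\rho$, and the eigenspace is given by $x=Yu$, $y=\hat Y\tilde u$.

For $u=(1,i)/\sqrt2$ we have $\|x\|=\|y\|=1$. Case 1 of Theorem 3.1 and Lemma 3.1 then give $f_{\mathbb C}=13/5$. A real solution with this value would give, as in (3.7), a real eigenvector with $\|x\|=\|y\|=\|u\|=1$. For $u=(\cos t,\sin t)$ this requires

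$$7\cos2t+12\sin2t=7\cos2t+9\sin2t=0,$$

which is impossible. Hence $f_{\mathbb R}>f_{\mathbb C}$.

In such cases the third eigenvalue determines $f_{\mathbb R}$. Consider a closed path in the $(a,b)$-plane along which $\theta_2<\theta_3$. The real eigenvectors for $\theta_1$ and $\theta_2$ span a plane that varies continuously along the path. We call the path *reversing* if a basis of this plane, carried continuously around the path, returns with the opposite orientation. Let

$$\tau=\sup_{c\ \text{reversing}}\ \min_{(a,b)\in c}\theta_3(a,b),$$

with $\tau=-\infty$ if there is no reversing path. Twisted families of eigenspaces are a known obstruction to solving systems of quadratic inequalities [1]. Here Theorem 2.1 shows that this one obstruction accounts for the whole gap.

**Theorem 4.2.** *For all $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times2}$,*

$$f_{\mathbb R}=3\max\Big\{\max_{a,b}\theta_2(a,b),\ \tau\Big\}.$$

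*Proof.* Let $Q$ be a real global solution, and suppose that $\theta_3>f_{\mathbb R}/3$ along a closed path. By Lemma 3.1, no nonzero vector of $\mathcal Z_Q$ is orthogonal to the plane of the first two eigenvectors. Projecting a fixed real basis of $\mathcal Z_Q$ onto that plane gives a continuous basis that returns to itself. So the path is not reversing, and $3\tau\le f_{\mathbb R}$.

In view of (3.2), it remains to show that $\tau\ge\rho$ whenever $f_{\mathbb C}<3\rho<f_{\mathbb R}$. For a real symmetric $\Lambda$, define a quadratic form on $\mathbb R^{n\times2}\times\mathbb R^2$ by

$$F_\Lambda(X,u)=\|AX-BW(u)\|_F^2+\operatorname{tr}\big(\Lambda(X^TX-\|u\|^2I)\big)-3\rho\|u\|^2.$$

For $\Lambda=\operatorname{diag}(\alpha,\beta)$, this is the form of $K(\alpha+\rho,\beta+\rho)-\rho I$. For a rotation $R$, the orthogonal map $O_R(X,u)=(XR,Ru)$ satisfies

$$F_{R^T\Lambda R}\circ O_R=F_\Lambda. \tag{4.2}$$

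Let $U_\varphi$ be the rotation through the angle $\varphi$, and put $\mathcal W_\varphi=\mathcal T(U_\varphi)\times\operatorname{span}(e_1)$. This subspace is $\pi$-periodic in $\varphi$. Its orthogonal complement has the basis

$$\big(v_1(U_\varphi e_2)^T,\ 0\big),\qquad(0,\ e_2), \tag{4.3}$$

whose orientation is reversed as $\varphi$ goes from $0$ to $\pi$.

By Theorem 2.1 and homogeneity, for each $\varphi$ there is a $\Lambda$ with

$$F_\Lambda(X,te_1)\ge(f_{\mathbb R}-3\rho)t^2\qquad\text{for all }X\in\mathcal T(U_\varphi),\ t\in\mathbb R.$$

The case $t=0$ follows by continuity. Hence $F_{\Lambda+\varepsilon I}$ is positive definite on $\mathcal W_\varphi$ for small $\varepsilon>0$.

Positive definiteness on $\mathcal W_\varphi$ is a convex condition on $\Lambda$ and an open condition on $(\Lambda,\varphi)$. A partition of unity therefore gives a smooth $\pi$-periodic $\Lambda(\varphi)$ such that $F_{\Lambda(\varphi)}$ is positive definite on $\mathcal W_\varphi$ for every $\varphi$. The traceless part of $\Lambda(\varphi)$ is a smooth curve in a plane, so its image has measure zero. After adding a small constant matrix, we may thus assume that $\Lambda(\varphi)$ is never a multiple of $I$. Then

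$$\Lambda(\varphi)=R(\varphi)\operatorname{diag}(\alpha(\varphi),\beta(\varphi))R(\varphi)^T,\qquad 0\le\varphi\le\pi,$$

with continuous $\alpha>\beta$ and continuous rotations $R(\varphi)$ satisfying $R(\pi)=\pm R(0)$.

Consider the closed path $c(\varphi)=(\alpha(\varphi)+\rho,\beta(\varphi)+\rho)$. Along it, $\theta_2<\rho$ by Lemma 3.1. Also $\theta_3>\rho$, by (4.2) and because $\mathcal W_\varphi$ has codimension two.

The negative eigenspace of $F_{\Lambda(\varphi)}$ is therefore a plane, and it meets $\mathcal W_\varphi$ only in zero. So it projects isomorphically onto the span of (4.3), and its orientation is reversed as $\varphi$ goes from $0$ to $\pi$. The map $O_{R(\varphi)}$ carries it to the plane of the first two eigenvectors of $K(c(\varphi))$. Finally, $O_{R(\pi)}=\pm O_{R(0)}$, and multiplication by $-1$ preserves the orientation of a plane. Hence $c$ is reversing and $\tau\ge\rho$. $\square$

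## 5. Conditions for Rank Deficient Procrustes Problems

We return to arbitrary $k$, over either field. As observed in [17], a rank deficient problem need not be equivalent to the least squares problem with the convex constraint $\|X\|\le1$. The example in the last remark of Section 3 shows that the equivalence already fails at rank $n-k+1$. The test (1.5) is still exact at this rank.

**Theorem 5.1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\operatorname{rank}(A)\le n-k+1$. For an orthonormal matrix $Q$ satisfying (1.2), the following are equivalent.*

(i) *$Q$ is a global solution of (1.1).*

(ii) *Condition (1.5) holds.*

(iii) *Either $\Lambda\succeq0$, or $\Lambda=-\gamma vv^*$ with $\gamma>0$ and $\|v\|=1$, and the vector $q=Qv$ satisfies*

$$M-\gamma I+\frac{QQ^*-qq^*}{q^*M^+q}\succeq0. \tag{5.1}$$

*Proof.* If $\Lambda\succeq0$, all three statements hold by (1.3). Assume that $\Lambda$ has a negative eigenvalue.

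Under (i) or (ii), we have $h(\Delta)\ge0$ whenever $Q^*\Delta=0$. If a nonzero $x$ satisfied $Ax=0$ and $Q^*x=0$, the matrices $\Delta=x\xi^*$ would give $\Lambda\succeq0$. So $Q^*$ is injective on the null space of $A$. By (1.2), $\Lambda Q^*x=0$ for every $x$ in that null space. Since $\Lambda\ne0$, it follows that $A$ has nullity exactly $k-1$ and that $\Lambda$ has rank one.

Thus, after a unitary change of columns, each of the three statements allows us to assume

$$\Lambda=-\gamma e_ke_k^*,\qquad\gamma>0,\qquad Q=[Q_1,q].$$

We may also replace $B$ by $AA^+B$, which changes $f$ by a constant and leaves $C$ unchanged. Then (1.2) shows that $q$ lies in $\mathcal R=\operatorname{range}(A^*)$, so $\kappa=q^*M^+q>0$, and

$$AQ-B=\gamma(A^+)^*qe_k^*,\qquad f(Q)=\gamma^2\kappa. \tag{5.2}$$

Denote the matrix in (5.1) by $N=M-\gamma I+Q_1Q_1^*/\kappa$.

(ii) $\Leftrightarrow$ (iii). Write $\Delta=[\Delta_1,d]$. The commutation condition in (1.5) is $\Delta_1^*q=-Q_1^*d$, and

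$$h(\Delta)=\|A\Delta_1\|_F^2+d^*(M-\gamma I)d.$$

The minimum of $\|Ax\|^2$ subject to $q^*x=c$ is $|c|^2/\kappa$. So for fixed $d$, the minimum of $h$ over admissible $\Delta_1$ is $d^*Nd$. This proves the equivalence.

For the remaining implications, consider the Hermitian form

$$F(x,w)=\|Ax-Bw\|^2-f(Q)\|w\|^2-\gamma(\|x\|^2-\|w\|^2)$$

on $\mathbb F^n\times\mathbb F^k$. Write $x=Qw+d$, and let $w'$ consist of the first $k-1$ entries of $w$. By (5.2),

$$\begin{aligned}F(x,w)&=d^*(M-\gamma I)d-2\gamma\operatorname{Re}(d^*Q_1w')-\gamma^2\kappa\|w'\|^2\\&=d^*Nd-\kappa^{-1}\|Q_1^*d+\gamma\kappa w'\|^2.\end{aligned} \tag{5.3}$$

(iii) $\Rightarrow$ (i). Let $\hat Q$ be orthonormal. The $k-1$ linear equations $Q_1^*(\hat Q-Q)w+\gamma\kappa w'=0$ have a solution $w$ of unit length. For $x=\hat Qw$, (5.3) gives $F(x,w)\ge0$. Hence

$$f(\hat Q)\ge\|(A\hat Q-B)w\|^2\ge f(Q).$$

(i) $\Rightarrow$ (iii). Let $Y=A^+B$, and let $\Pi$ be the orthogonal projector onto $\mathcal R$. A matrix $X$ with columns in $\mathcal R$ equals $\Pi\hat Q$ for some orthonormal $\hat Q$ exactly when $I-X^*X$ is positive semidefinite of rank at most $k-1$. This means $\|X\|=1$. Therefore $\Pi Q$ minimizes $\|A(X-Y)\|_F^2$ over such matrices of norm one.

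We claim that $\|Y\|<1$. Otherwise the minimum over $\|X\|\le1$ is attained on the boundary, and so at $\Pi Q$. But scaling the last column of $\Pi Q$ by $1-t$ stays in the ball for small $t>0$. By (5.2), the objective has derivative $-2\gamma<0$ at $t=0$, a contradiction.

Now let $x\in\mathcal R$ and $w\in\mathbb F^k$ be unit vectors. The matrix $Y+(x-Yw)w^*$ has norm at least one, so the segment joining it to $Y$ contains a matrix of norm one. Hence $f(Q)\le\|Ax-Bw\|^2$. By homogeneity,

$$\|Ax-Bw\|^2-f(Q)\|w\|^2\ge0\qquad\text{whenever }x\in\mathcal R,\ \|x\|=\|w\|.$$

We use the following form of Finsler's lemma [10]. If a real quadratic form $F_0$ is nonnegative on the zero set of an indefinite form $F_1$, then $F_0-\gamma'F_1$ is positive semidefinite for some real $\gamma'$. It applies to Hermitian forms by separating real and imaginary parts. Thus

$$\|Ax-Bw\|^2-f(Q)\|w\|^2-\gamma'(\|x\|^2-\|w\|^2)\ge0\qquad\text{on }\mathcal R\times\mathbb F^k.$$

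This form vanishes at $(q,e_k)$, so its derivative there in the direction $(q,0)$ is zero. By (5.2), that derivative is $2(\gamma-\gamma')$. Hence $\gamma'=\gamma$, and $F$ is nonnegative on a subspace of codimension $k-1$.

So $F$ has at most $k-1$ negative eigenvalues. In (5.3), the quantities $d$, $Q_1^*d+\gamma\kappa w'$ and $w_k$ are independent linear coordinates, and the last term already supplies $k-1$ negative squares. Therefore $N\succeq0$. $\square$
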